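# Secure Estimation with Distributed Sensors over Uncertain Wiretap Channels: Connectivity and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors jointly observe a linear system, all of whose modes are unstable, under bounded nonstochastic disturbances. Without keys, feedback or cooperation, they report to an estimator over finite-input uncertain channels, which an eavesdropper overhears. We assume that the zero-error capacities strictly satisfy the usual data-rate conditions. Call the network *connected* if the sensors cannot be split into two groups observing linearly independent subsystems.

In a connected network, one link of positive zero-error secrecy capacity protects the entire state, even if all other links are overheard perfectly. The estimator's error stays bounded, while the eavesdropper's uncertainty about every linear functional remains arbitrarily close, in relative terms, to what it would be without listening. The scheme does not depend on the eavesdropper's channel.

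For injective, separately wiretapped links, such protection is possible if and only if every connected component has a link of positive zero-error secrecy capacity. In that case we also give single-letter minimum-cut formulas for the growth rate of the eavesdropper's uncertainty volume. They cover the whole state and, when the links are regular, every subsystem. The formulas are achievable at all noise levels. They are optimal when measurement noise is present and the eavesdropper knows the disturbances to be sufficiently small relative to the design bounds.

## I. Introduction

A networked plant is rarely watched by a single sensor. Its measurements reach the estimator over links of very different exposure: one may be a cable inside a building, another a radio link that anyone can receive. One would expect everything that an exposed sensor observes to be lost to an eavesdropper. This paper shows that it need not be, and determines how protection spreads from one link to the others.

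We use the nonstochastic framework of Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund [1]. Disturbances and channel outputs are arbitrary elements of known sets, and each guarantee must hold for all of them. For a scalar system with one sensor and a sufficient data rate, [1] shows that positive zero-error secrecy capacity suffices to make the eavesdropper's error diverge. It leaves open multi-dimensional systems with distributed observations, encoders that do not know the eavesdropper's channel, and the optimal speed of divergence. We treat these questions together.

*Contributions:* All modes of the system are assumed unstable, the sensors jointly observe it, and the zero-error capacities satisfy the strict data-rate condition (2) below. The observable subspaces divide the sensors into connected components.

1. One secure link per component suffices to hide every linear functional of the state (Theorem 1). No additional rate is needed. A single scheme works against all eavesdroppers for which the condition holds, and a version of the condition covers eavesdroppers that hear mixtures of the links.
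2. For injective, separately wiretapped links, the condition is also necessary for the form of security in Definition 3 (Theorem 2).
3. For separately wiretapped links, the eavesdropper's uncertainty volume in any subsystem can be made to grow at the rate of a minimum cut (Theorem 3).
4. This rate, optimized over the link codes, is best possible for the whole state if the links are injective, and for every subsystem if they are also regular (Theorem 4). This converse assumes measurement noise and a margin between the actual disturbances and the design bounds.

*Related work:* Zero-error capacity [2] was linked to estimation in [3], [4]. Rate conditions for several sensors, without secrecy, appear in [5], [6], and we do not count reliability alone as a contribution. Stochastic single-sensor models with an eavesdropper are studied in [7], [8].

The closest ideas outside [1] come from secrecy for i.i.d. sources. Communicating at Slepian–Wolf rates [9] leaves an amount of secrecy governed by cuts and partitions of the terminals. See Csiszár and Narayan [10], and also [11]–[14]. We borrow this principle, together with the use of random binning above the entropy for decoding and below it for secrecy [15]. The effect resembles an all-or-nothing transform [16].

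Those source-coding results permit a small probability of failure. Here decoding and secrecy must hold for every disturbance sequence, and a false trajectory must remain plausible to the eavesdropper forever. The main step is a covering lemma that lets us steer *any* trajectory, by arbitrarily small disturbances, onto *any* possible record of the eavesdropper.

*Notation:* Logarithms have base 2, and $\sharp$ denotes cardinality. The set of sensors is $\mathcal K=\{1,\dots,K\}$, and $U^c=\mathcal K\setminus U$. For a vector $R$ we put $R(U)=\sum_{j\in U}R_j$. We write $a(0{:}t)$ for $(a(0),\dots,a(t))$, $H(P)$ for Shannon entropy, and $\operatorname{vol}$ for outer Lebesgue measure. Implied constants do not depend on the blocklength $n$ or the time $t$.

*Outline:* Section II describes the channels. Section III gives the model and the results. Section IV analyzes the quantizers, and Section V proves the theorems. Section VI discusses an example, and Section VII concludes. The lemmas of Sections II and IV are proved in Appendices A and B.

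## II. Uncertain Wiretap Channels with Several Senders

*1) Channels and Codes:* The following notions are from [1]. An *uncertain channel* $\mathbf T$ assigns to each input $a$ a nonempty set $\mathbf T(a)$ of outputs that $a$ can *generate*. It acts on words letter by letter. It is *injective* if no output is generated by two inputs.

A *zero-error code* assigns to each message a nonempty set of codewords, so that different messages never generate the same output. The zero-error capacity $C_0(\mathbf T)$ is the supremum of the rates of such codes. Every smaller rate is attained at all large blocklengths.

For a pair $(\mathbf T_B,\mathbf T_C)$ with a common input, a *wiretap code* is a zero-error code for $\mathbf T_B$ in which every possible output of $\mathbf T_C$ is generated by at least two messages. The zero-error secrecy capacity is positive exactly when a wiretap code exists. We then call the pair *secure*.

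Sensor $j$ has a finite input alphabet $\mathcal A_j$ and a channel $\mathbf T_{B,j}$ to the estimator. We call link $j$ injective if $\mathbf T_{B,j}$ is injective. The eavesdropper has an uncertain channel $\mathbf T_C$ with input alphabet $\prod_j\mathcal A_j$. The links are *separately wiretapped* if $\mathbf T_C=\mathbf T_{C,1}\times\dots\times\mathbf T_{C,K}$.

*2) Shielded Sets:*

**Definition 1.** A set $U\subseteq\mathcal K$ is *shielded* against $\mathbf T_C$ if there are zero-error codes for the $K$ links, of a common blocklength, with the following property. Every possible output of $\mathbf T_C$ is generated by two message tuples that differ at some $j\in U$.

With separate wiretaps, any set containing a secure link is shielded. If the links are injective and every output of $\mathbf T_C$ has at least two preimages, then $\mathcal K$ is shielded.

One family of codes serves all eavesdroppers.

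**Lemma 1.** *Let $0<R_j<C_0(\mathbf T_{B,j})$ for all $j$. There is $\mu>0$ such that, for all large $n$, there are zero-error codes of length $n$ with at least $2^{nR_j}$ messages and the following property. Let $\mathcal K$ be shielded against $\mathbf T_C$, and let $c$ be a possible output word. Then there are a set $W$ meeting every shielded set and at least $2^{n\mu}$ message tuples generating $c$. These tuples agree outside $W$, and any two of them differ at every $j\in W$.*

*3) Rate Pairs:* For a separately wiretapped link, call $(R,\Gamma)$ *achievable* if $0\le\Gamma\le R$ and the following holds for every $\alpha<1$ and all large $n$. There is a zero-error code of length $n$ with at least $2^{\alpha nR}$ messages, in which every possible eavesdropper output is generated by at least $2^{\alpha n\Gamma}$ messages. These are the rates of the $(n,M,\gamma)$-codes of [1].

*4) Injective Links:* For an injective, separately wiretapped link, we refine the elimination procedure of [1] in the manner of the core decomposition of a graph. Start with all of $\mathcal A_j$. At each step, choose an eavesdropper output generated by the smallest positive number of remaining letters, and delete those letters.

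Let $\gamma_j(a)$ be the largest number of letters deleted in a single step, up to and including the step that deletes $a$. For a distribution $P$ on $\mathcal A_j$, put
$$\Gamma_j(P)=\sum_aP(a)\log\gamma_j(a).$$
The link is *regular* if every possible eavesdropper output is generated by the same number $\gamma_j$ of letters. In that case $\gamma_j(a)=\gamma_j$ for all $a$.

**Lemma 2.** *Let the links be injective and separately wiretapped.*

*(a) Let $\mathcal W$ be a set of length-$t$ input words for the links in $S\subseteq\mathcal K$, and let $a\in\mathcal W$. Some eavesdropper output on these links is generated by at least one and at most $\prod_{j\in S}\prod_{i<t}\gamma_j(a_j(i))$ elements of $\mathcal W$.*

*(b) The pair $(\max\{H(P),\Gamma_j(P)\},\Gamma_j(P))$ is achievable for every $P$.*

*(c) Link $j$ is secure if and only if $\gamma_j(a)\ge2$ for some $a$.*

## III. Secure Estimation with Distributed Sensors

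### A. The Model

Let $V=\mathbb R^d$ carry any norm, with closed unit ball $B$. The system and measurements are
$$x(t)=Ax(t-1)+w(t),\qquad y_j(t)=C_jx(t)+v_j(t),\qquad t\ge0. \tag{1}$$
We set $x(-1)=0$, so $w(0)$ is the initial state. The disturbances and measurement noises are arbitrary subject to
$$\|w(t)\|\le\Omega,\qquad \|v_j(t)\|\le\sigma,$$
where $\Omega>0$ and $\sigma\ge0$. All eigenvalues of $A$ have modulus greater than one, so
$$\Lambda:=\sum_{i\ge0}\|A^{-i}\|<\infty.$$
Nothing is assumed about the Jordan structure of $A$.

Let $N_j=\bigcap_{i\ge0}\ker C_jA^i$ be the unobservable subspace of sensor $j$. Put $N_U=\bigcap_{j\in U}N_j$ and $N_\varnothing=V$. We assume $C_j\ne0$ for all $j$, and $N_{\mathcal K}=\{0\}$. For an $A$-invariant subspace $N$, define
$$h(N)=\log|\det(A|_N)|,\qquad g(U)=h(V)-h(N_U),$$
with $h(\{0\})=0$. Thus $g(U)$ is the rate of volume expansion visible to $U$.

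The function $h$ is strictly increasing under inclusion, and
$$h(N)+h(N')=h(N\cap N')+h(N+N').$$
Hence $g$ is nondecreasing and submodular.

**Definition 2.** A set $U\subseteq\mathcal K$ is *decoupled* if $N_U+N_{U^c}=V$. The minimal nonempty decoupled sets are the *components*. The network is *connected* if $\mathcal K$ is its only component.

The decoupled sets are the zeros of the nonnegative symmetric submodular function $g(U)+g(U^c)-h(V)$. They are therefore closed under unions and complements. Consequently the components partition $\mathcal K$, and the decoupled sets are the unions of components.

A rate vector $R$ is *admissible* if
$$R(U)>h(N_{U^c})\qquad\text{for all nonempty }U\subseteq\mathcal K. \tag{2}$$

A *transmission scheme* consists of encoders and an estimator. Encoder $j$ chooses $a_j(t)$ from a nonempty subset of $\mathcal A_j$ determined by $y_j(0{:}t)$ and $a_j(0{:}t-1)$. As in [1], the choice within this subset is arbitrary. The estimate $\hat x(t)$ is a function of the outputs of the $\mathbf T_{B,j}$ before time $t$.

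A *run* is a consistent choice of all disturbances, noises, channel inputs and channel outputs. Its *view* is the sequence $c(0{:}\infty)$ of outputs of $\mathbf T_C$. The scheme is *reliable* if there is $\kappa$ such that $\|x(t)-\hat x(t)\|\le\kappa$ in all runs and at all times. The eavesdropper knows the scheme.

**Definition 3.** A scheme is *$\delta$-blinding* against $\mathbf T_C$ if the following holds for every view and every sequence $w'$ with $\|w'(t)\|\le\Omega$. Some run with that view has $\|w(t)-w'(t)\|\le\delta$ for all $t$.

To interpret this, let $f$ be a linear functional. Without observations, $fx(t)$ ranges over an interval of length $2\Omega\sum_{i\le t}\|fA^i\|$. Apply Definition 3 to the two extremal disturbance sequences. The values consistent with any view then have at least $1-\delta/\Omega$ times that diameter. For $\delta<\Omega$, this strengthens the d-security of [1].

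To measure volume, call a run an *$\varepsilon$-run* if $\|w(t)\|\le\varepsilon$ for all $t$, where $0<\varepsilon\le\Omega$. For a surjective linear map $F:V\to\mathbb R^{d_0}$ with $d_0\ge1$, put
$$\nu_F(t,\varepsilon)=\inf_{\varepsilon\text{-runs}}\operatorname{vol}\{Fx'(t):x'\text{ belongs to an }\varepsilon\text{-run with the same }c(0{:}t-1)\}.$$
For $\varepsilon=\Omega$, divergence of this quantity is the analogue of v-security in [1]. For $\varepsilon<\Omega$, the scheme must still tolerate disturbances of size $\Omega$, but the eavesdropper knows that they are at most $\varepsilon$. The optimal growth rate is
$$E_F(\varepsilon)=\sup_{\text{reliable schemes}}\ \liminf_{t\to\infty}\frac1t\log\nu_F(t,\varepsilon).$$
We call $F$ a *subsystem* if $N_0:=\ker F$ is $A$-invariant.

### B. Results for Secure Estimation

**Theorem 1.** *Suppose $(C_0(\mathbf T_{B,j}))_j$ is admissible, and let $\delta>0$. There are a reliable scheme and a number $E>0$, both independent of $\mathbf T_C$, with the following property. Whenever every component is shielded against $\mathbf T_C$, the scheme is $\delta$-blinding and*
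$$\liminf_{t\to\infty}\frac1t\log\nu_f(t,\Omega)\ge E$$
*for every nonzero linear functional $f$.*

For injective links, the non-strict form of (2) is needed for reliability alone. Indeed, initial states in $N_{U^c}$ look alike to the sensors outside $U$, and they lead to order $2^{th(N_{U^c})}$ separated states (Lemma 3 below). Up to the boundary of the rate region, security therefore costs no rate.

**Theorem 2.** *Let the links be separately wiretapped.*

*(a) If reliable $\delta$-blinding schemes exist for all $\delta>0$, then the product of the links of each component is secure.*

*(b) If the links are injective and $(\log\sharp\mathcal A_j)_j$ is admissible, then such schemes exist if and only if every component contains a secure link.*

*(c) If the links are injective and none is secure, then for every reliable scheme and every $t$, some view confines $x(t)$ to a ball of radius $\kappa$.*

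For connected networks with injective, separately wiretapped links and admissible rates, this is a dichotomy. Either the eavesdropper does as well as the estimator in the worst case, or it can be blinded in every direction.

For a subsystem $F$, define
$$\Phi_F(R,\Gamma)=\min_{S,T,U}\bigl[\Gamma(S)+R(T)+g(U)-h(N_S\cap N_0)\bigr], \tag{3}$$
where $S,T,U$ partition $\mathcal K$ and may be empty.

**Theorem 3.** *Let the links be separately wiretapped, with achievable pairs $(R_j,\Gamma_j)$. Suppose $R$ is admissible and every component contains a $j$ with $\Gamma_j>0$. Then*
$$E_F(\varepsilon)\ge\Phi_F(R,\Gamma)$$
*for every subsystem $F$, every $\sigma\ge0$ and every $0<\varepsilon\le\Omega$.*

**Theorem 4.** *Let the links be injective and separately wiretapped. Suppose the vector $R$ with $R_j=\log\sharp\mathcal A_j$ is admissible and every component contains a secure link. Let $\sigma>0$ and*
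$$0<\varepsilon\le\min\Bigl\{\frac\Omega2,\ \frac{\sigma}{3\Lambda\max_j\|C_j\|}\Bigr\}. \tag{4}$$

*(a) For the whole state, that is, $F=I$,*
$$E_I(\varepsilon)=\max_{P_1,\dots,P_K}\ \min_{S\subseteq\mathcal K}\Bigl[\sum_{j\in S}\Gamma_j(P_j)+g(S^c)\Bigr]. \tag{5}$$
*The maximum is over distributions satisfying $\sum_{j\in U}H(P_j)\ge h(N_{U^c})$ for all $U$.*

*(b) If the links are regular and $\Gamma_j=\log\gamma_j$, then $E_F(\varepsilon)=\Phi_F(R,\Gamma)$ for every subsystem $F$.*

## IV. Quantizer Analysis

Put $B_n=A^nB$. We first record how many distinguishable states this set contains.

**Lemma 3.** *Let $N$ be $A$-invariant, and fix $\alpha,\beta>0$.*

*(a) The points of $\alpha B_n$ within distance $\beta$ of $N$ can be covered by $O(2^{nh(N)})$ balls of any fixed radius.*

*(b) The set $N\cap\alpha B_n$ contains at least a positive constant times $2^{nh(N)}$ points that are pairwise more than $\beta$ apart.*

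*(c) The set $\alpha B_n$ can be covered by $O(2^{n(h(V)-h(N))})$ translates of $N+\beta B$.*

Fix linear surjections $\pi_j:V\to\mathbb R^{d_j}$ with kernels $N_j$. When a subsystem is given, we treat it as an additional index $0$ with $\pi_0=F$, and extend $N_U$ and $g(U)$ accordingly. Let $J$ be $\mathcal K$ or $\mathcal K\cup\{0\}$.

For $j\in J$, choose a rate $\rho_j>0$ and a vector $\theta_j\in[0,1)^{d_j}$. Put $M_j=\lceil2^{n\rho_j}\rceil$.

**Definition 4.** An element $m\in\mathbb Z_{M_j}$ is a *$\tau$-label* of $z\in\mathbb R^{d_j}$ if some $q\in\mathbb Z^{d_j}$ satisfies
$$\|q-z\|_\infty\le\tau,\qquad \operatorname{dist}\bigl(M_j\langle\theta_j,q\rangle-m,\ M_j\mathbb Z\bigr)\le\tau.$$

Three properties are immediate.

- Every point has a 1-label.
- If $m$ is a $\tau$-label of $z$ and $m'$ is a $\tau'$-label of $z'$, then $m\pm m'$ is a $(\tau+\tau')$-label of $z\pm z'$.
- The points of a ball of fixed radius have $O(1)$ different $\tau$-labels in total, uniformly in $\theta_j$.

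Choose the $\theta_j$ uniformly at random. For $j\in\mathcal K$, let $\mathcal D_j$ be the message set of a code of length $n$, and let $\psi_j:\mathcal D_j\to\mathbb Z_{M_j}$ be a uniformly random map. All these choices are independent. They are made once, at design time, and are public. "With high probability" refers to $n\to\infty$.

At admissible rates, the labels determine the state.

**Lemma 4.** *Let $(\rho_j)_{j\in\mathcal K}$ be admissible. For each $\tau$ there is $\kappa_0$ such that, for each fixed $\alpha$, the following holds with high probability. If $u\in\alpha B_n$ and $0$ is a $\tau$-label of $\pi_ju$ for all $j\in\mathcal K$, then $\|u\|\le\kappa_0$.*

The next lemma is the covering statement. One may think of $r_j$ as the rate that the eavesdropper learns about label $j$.

**Lemma 5.** *Let $\varnothing\ne W\subseteq\mathcal K$. Let $0\le r_j<\rho_j$ for $j\in W$, let $r_j=\rho_j$ for $j\in J\setminus W$, and suppose*
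$$r(U)<g(U)\qquad\text{for all nonempty }U\subseteq J. \tag{6}$$
*For each $n$, fix a nonrandom family of $2^{O(n)}$ lists $L\subseteq\prod_{j\in W}\mathcal D_j$, each of one of the following forms:*

*(i) a product $\prod_{j\in W}L_j$ with $\sharp L_j\ge2^{n(\rho_j-r_j)}$;*

*(ii) a set of at least $2^{n(\rho(W)-r(W))}$ tuples, any two of which differ in every coordinate.*

*Fix $\eta>0$. With high probability, for every list $L$ in the family and every $m\in\prod_{j\in J}\mathbb Z_{M_j}$, there are $u\in\eta B_n$ and $(i_j)\in L$ such that $\pi_ju$ has the 2-label $m_j+\psi_j(i_j)$ for $j\in W$ and the 2-label $m_j$ for $j\notin W$.*

Lemma 4 needs large rates and Lemma 5 needs small ones. The components and the cut formula describe when both demands can be met.

**Lemma 6.** *Let $R$ be admissible.*

*(a) For every $s>0$ there is an admissible $\rho$ with $0<\rho_j<R_j$ and the following property. For every $W$ meeting all components, the numbers $r_j=\max\{\rho_j-s\mathbf 1_{j\in W},0\}$ satisfy (6) with $J=\mathcal K$.*

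*(b) Let $0\le\Gamma\le R$, let every component contain a $j$ with $\Gamma_j>0$, and let $0<E<\Phi_F(R,\Gamma)$. There is an admissible $\rho$ with $0<\rho_j<R_j$ such that $r_j=\max\{\rho_j-\Gamma_j,0\}$ and $r_0=E$ satisfy (6) with $J=\mathcal K\cup\{0\}$.*

## V. Secure Estimation – Proofs

### A. Proof of Theorems 1 and 3

*1) Definition of the Transmission Scheme:* The two theorems use the same construction with different parameters.

For Theorem 1, choose an admissible $R$ with $R_j<C_0(\mathbf T_{B,j})$, and take the codes of Lemma 1. Take $\rho$ from Lemma 6(a) with $s=\mu/K$, and put $\eta=\min\{\delta/2,\Omega/4\}$. Suppose all components are shielded. For each eavesdropper output, Lemma 1 then gives a set $W$ meeting all components and a list of form (ii).

For Theorem 3, replace $(R,\Gamma)$ by $\alpha(R,\Gamma)$ with $\alpha$ close to one. By continuity of $\Phi_F$, we may thus assume that the codes have at least $2^{nR_j}$ messages, and that each possible output is generated by at least $2^{n\Gamma_j}$ of them. If $\Phi_F\le0$, any reliable scheme will do, for instance that of Theorem 1. Otherwise fix $0<E<\Phi_F$ and take $\rho$ from Lemma 6(b). Put $\rho_0=E$, $\eta=\varepsilon$ and $W=\{j:\Gamma_j>0\}$. Each eavesdropper output gives a list of form (i).

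In both cases a list can be selected as a function of $W$ and the $n$ sets $\mathbf T_C^{-1}(c(i))\subseteq\prod_j\mathcal A_j$. There are therefore only $2^{O(n)}$ lists, even over all $\mathbf T_C$. Since $\rho_j<R_j$, each $\psi_j$ is onto with high probability.

Fix a large $n\ge d$ and a realization of $(\theta,\psi)$ for which the $\psi_j$ are onto, Lemma 5 holds for every relevant $W$, and Lemma 4 holds with the constants specified below.

By the definition of $N_j$, there is a linear map taking $(C_jA^ix)_{i=0}^{d-1}$ to $\pi_jA^dx$ for every $x$. At time $kn$, $k\ge1$, sensor $j$ applies this map to $y_j(kn-d{:}kn-1)$ and obtains $z_j(k)$. The difference $z_j(k)-\pi_jx(kn)$ is a fixed linear function of $w(kn-d+1{:}kn)$ and $v_j(kn-d{:}kn-1)$. Its $\infty$-norm is thus at most some $e_0$ independent of $n$ and $k$.

The sensor picks any message $i$ for which $\psi_j(i)$ is a 3-label of $z_j(k)$. It sends any codeword of $i$ during block $k$, which consists of the times $kn,\dots,(k+1)n-1$. During block 0 it sends a fixed word.

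*2) Reliability:* Take $\kappa_0$ from Lemma 4 with $\tau=6+2e_0$. Put $\kappa_1=\max\{\kappa_0,\Omega\}$, and use that lemma with $\alpha=2(\kappa_1+\Omega\Lambda)$.

The estimator constructs points $\xi_k$ with $\|\xi_k-x(kn)\|\le\kappa_1$, starting from $\xi_0=0$. Given $\xi_{k-1}$, it knows that
$$x(kn)\in A^n\xi_{k-1}+(\kappa_1+\Omega\Lambda)B_n.$$
It decodes block $k$ and picks $\xi_k$ in this set such that the received labels are $(3+e_0)$-labels of the $\pi_j\xi_k$. The true state is one such point. Then $0$ is a $\tau$-label of every $\pi_j(\xi_k-x(kn))$, and Lemma 4 gives $\|\xi_k-x(kn)\|\le\kappa_0$.

Predicting fewer than $2n$ steps ahead from the latest available $\xi_k$ gives a bounded error at all times.

*3) Steering:* Fix a view and a sequence $w'$ with $\|w'(t)\|\le\Omega-\eta$. We construct a run with this view and zero measurement noise. For $k=1,2,\dots$ in turn, we add a correction $A^{-n}u_k$, with $u_k\in\eta B_n$, to $w'((k-1)n)$. This leaves all $z_j(k')$ with $k'<k$ unchanged and adds $\pi_ju_k$ to $z_j(k)$.

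Let $m_j^0$ be a 1-label of $z_j(k)$ before the correction. Block $k$ of the view determines a set $W$, a list $L$, and messages $i_j$ for $j\in\mathcal K\setminus W$. Every element of $L$, completed by these messages, generates that block. Apply Lemma 5 with
$$m_j=-m_j^0\quad(j\in W),\qquad m_j=\psi_j(i_j)-m_j^0\quad(j\in\mathcal K\setminus W).$$
We obtain $u_k$ and $(i_j)_{j\in W}\in L$ such that $\psi_j(i_j)$ is a 3-label of the corrected $z_j(k)$ for every $j\in\mathcal K$. The sensors may therefore send these messages, and block $k$ of the view can result.

The correction $u_k$ depends on $w'$ only through times before $kn$. In the setting of Theorem 3, we may also prescribe any 2-label $m_0$ of $Fu_k$.

*4) Security in Theorem 1:* Given $w'$ with $\|w'(t)\|\le\Omega$, steer the sequence $(1-\eta/\Omega)w'$. The result is within $2\eta\le\delta$ of $w'$. Hence the scheme is $\delta$-blinding.

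For the volume, take $n$ so large that $\sum_{l\ge1}\|A^{-ln}\|\le1/8$. Fix a view, a time $t$ and a functional $f\ne0$. For $0\le k<\lfloor t/n\rfloor$, choose a unit vector $p_k$ with
$$fA^{t-kn}p_k=\|fA^{t-kn}\|.$$
Steer all sequences that equal $\pm(\Omega/2)p_k$ at these times $kn$ and vanish elsewhere.

If two sign patterns first differ at $k$, the steered disturbances agree before time $kn$. The resulting values of $fx(t)$ therefore differ by at least
$$\|fA^{t-kn}\|\Bigl(\Omega-2\eta-2\Omega\sum_{l\ge1}\|A^{-ln}\|\Bigr)\ge\frac{\Omega\|f\|}{4\Lambda}.$$
Varying $w(t)$ does not affect $c(0{:}t-1)$ and produces an interval of length $2\Omega\|f\|$ around each value. Thus
$$\nu_f(t,\Omega)\ge2^{\lfloor t/n\rfloor}\frac{\Omega\|f\|}{4\Lambda}.$$
This proves Theorem 1 with $E=1/n$.

*5) Security in Theorem 3:* Steer $w'=0$, so that all resulting runs are $\varepsilon$-runs. At each step there is a choice of $u_k$ for each of the $M_0$ values of $m_0$. A ball of radius $D=2\varepsilon\Lambda\|F\|+1$ has at most $C$ different 2-labels, where $C$ is independent of $n$. We can therefore retain at least $M_0/C$ choices whose images $Fu_k$ are pairwise more than $D$ apart.

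Do this for $k=1,\dots,\lfloor t/n\rfloor$. These steps reproduce $c(0{:}t-1)$, so we can set all other disturbances before time $t$ to zero.

Write $FA=A_FF$. The eigenvalues of $A_F$ are among those of $A$, so $\Lambda_F:=\sup_{i\ge0}\|A_F^{-i}\|$ is finite. If two sequences of choices first differ at step $k$, their values of $Fx(t)$, for $w(t)=0$, differ by
$$A_F^{t-kn}F(u_k-u_k'+e),\qquad \|e\|\le2\varepsilon\Lambda.$$
This vector has norm at least $1/\Lambda_F$. Varying $w(t)$ again, we find that $\nu_F(t,\varepsilon)$ is at least a positive constant times $(M_0/C)^{\lfloor t/n\rfloor}$.

Hence $E_F(\varepsilon)\ge E-(\log C)/n$. Letting $n\to\infty$ and $E\uparrow\Phi_F$ proves Theorem 3. ∎

### B. Proof of Theorem 2

*(a)* Let $U$ be a component. Then $V=N_U\oplus N_{U^c}$ and $N_{U^c}\ne\{0\}$. The projection $\Pi$ onto $N_{U^c}$ along $N_U$ commutes with $A$. Choose $e\in N_{U^c}$ with $\|e\|=\Omega/2$, and put
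$$w^\pm=(\pm e,0,0,\dots),\qquad \delta=\frac{\Omega}{4\Lambda\|\Pi\|}.$$
Take a reliable $\delta$-blinding scheme and a time $t$ with $\Omega/(2\|A^{-t}\|)>2\kappa$. Let $\mathbf G(\pm)$ be the set of words sent by $U$ before time $t$ in runs whose disturbances are within $\delta$ of $w^\pm$.

In such a run, replace $w$ by $\Pi w$. The disturbance bound still holds, and the measurements of $U$ do not change. Set the noise of the other sensors to zero. They then measure zero at all times, so we may let them send fixed words. The new state satisfies
$$\|A^{-t}x(t)\mp e\|\le\Omega/4.$$
States of opposite signs are thus more than $2\kappa$ apart. By reliability, $\mathbf G(+)$ and $\mathbf G(-)$ generate no common output at the estimator.

By Definition 3, every eavesdropper output generated by one of these sets is also generated by the other. Hence $\mathbf G$ is a wiretap code for the product of the links in $U$.

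*(b)* Sufficiency follows from Theorem 1. Conversely, suppose a component $U$ has no secure link. Then $\gamma_j\equiv1$ on $U$ by Lemma 2(c). By Lemma 2(a), every code for the product has an eavesdropper output generated by only one codeword. This contradicts (a).

*(c)* Apply Lemma 2(a) to the set of all input words that occur before time $t$. Some view determines all these inputs. Fix one estimator output that they generate. Every run with this view then has its state within $\kappa$ of the corresponding estimate. ∎

### C. Proof of Theorem 4

*1) Lower Bounds:* In (b), the code consisting of all words achieves $(R_j,\Gamma_j)$, so Theorem 3 applies.

In (a), take maximizing distributions and mix each with a small multiple of the uniform distribution. By concavity, their entropies form an admissible vector. Moreover, $\Gamma_j(P_j)>0$ on every secure link. Apply Theorem 3 to the pairs in Lemma 2(b). For $F=I$ the last term of (3) vanishes, and the minimum is attained with $T=\varnothing$ because $\Gamma\le R$. Letting the mixing weight tend to zero gives the lower bound in (5).

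*2) A Counting Bound:* Fix a reliable scheme, a time $t$ and a set $U\subseteq\mathcal K$.

**Claim.** *A collection of $2\varepsilon$-runs has at most $O(2^{tg(U)})$ members if their states $x(t)$ are pairwise more than $2\kappa$ apart and their inputs outside $U$ agree before time $t$.*

All these states lie in $2\varepsilon\Lambda B_t$. By Lemma 3(c), this set is covered by $O(2^{tg(U)})$ sets of the form $\bar x+N_U+\varepsilon B$.

For $i\le t$, a $2\varepsilon$-run satisfies $\|x(i)-A^{i-t}x(t)\|\le2\varepsilon\Lambda$. If $x(t)\in\bar x+N_U+\varepsilon B$, then (4) gives
$$\|C_jx(i)-C_jA^{i-t}\bar x\|\le3\varepsilon\Lambda\|C_j\|\le\sigma\qquad(j\in U).$$
We can therefore change the measurement noise so that each $j\in U$ measures exactly $C_jA^{i-t}\bar x$.

Two runs ending in the same covering set can thus be given identical inputs on all links, and hence identical estimates. Their states are then at most $2\kappa$ apart. Each covering set therefore contains at most one of the states, which proves the claim.

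*3) The Cut Bound:* Let $S,T,U$ partition $\mathcal K$. Fix words $a_S$ sent by $S$ before time $t$, and let $\mathcal Y$ be the set of states $x(t)$ of $\varepsilon$-runs with these words.

Choose a maximal family $x_1,\dots,x_p\in\mathcal Y$ whose images under $F$ are pairwise more than $2\kappa\|F\|$ apart. Then $\operatorname{vol}(F\mathcal Y)=O(p)$. By Lemma 3(b), choose
$$u_1,\dots,u_q\in N_S\cap N_0\cap\varepsilon B_t$$
pairwise more than $2\kappa$ apart, with $q$ at least a positive constant times $2^{th(N_S\cap N_0)}$.

Add $A^{-t}u_l$ to the initial state of a run leading to $x_i$. This gives a $2\varepsilon$-run leading to $x_i+u_l$. The sensors in $S$ see no change and may still send $a_S$. The $pq$ resulting states are pairwise more than $2\kappa$ apart. There are only $2^{tR(T)}$ possible inputs on $T$, so the claim yields
$$pq=O\bigl(2^{t(R(T)+g(U))}\bigr).$$

Now apply Lemma 2(a) to the set of words sent by $S$ in $\varepsilon$-runs, and sum the volume bound over the words compatible with the resulting view. For the inputs $a$ of *any* $\varepsilon$-run, we obtain
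$$\log\nu_F(t,\varepsilon)\le\sum_{j\in S}\sum_{i<t}\log\gamma_j(a_j(i))+t\bigl[R(T)+g(U)-h(N_S\cap N_0)\bigr]+O(1). \tag{7}$$
For regular links the double sum is $t\Gamma(S)$. This proves (b).

*4) The Whole State:* By Lemma 3(b), there are order $2^{th(V)}$ points of $\varepsilon B_t$ that are pairwise more than $2\kappa$ apart. Fix an $\varepsilon$-run leading to each. At least a fraction $(t+1)^{-\sum_j\sharp\mathcal A_j}$ of these runs share the same empirical distributions $P_1^t,\dots,P_K^t$ of their input words.

At most $2^{tH(P)}$ words have empirical distribution $P$. Applying the claim to $T^c$ therefore gives
$$\sum_{j\in T}H(P_j^t)\ge h(V)-g(T^c)-o(1)=h(N_{T^c})-o(1)$$
for every $T$. Along a subsequence, $(P_j^t)_j$ thus converges to distributions feasible in (5).

Apply (7) to one of these runs, with $F=I$ and the partition $(S,\varnothing,S^c)$. For every $S$,
$$\frac1t\log\nu_I(t,\varepsilon)\le\sum_{j\in S}\Gamma_j(P_j^t)+g(S^c)+o(1).$$
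Passing to the limit proves (a). ∎

## VI. Discussion: How Protection Spreads

Let $A=\lambda I_2$ with $\lambda>1$, and let three sensors measure $x_1$, $x_2$ and $x_1+x_2$. Any two of them observe the whole state, and the network is connected. Take regular injective links with admissible rates. Suppose links 1 and 2 are overheard perfectly, so $\Gamma_1=\Gamma_2=0$, while $\Gamma_3>0$.

If each sensor simply described its own measurement, the eavesdropper would track the whole state. Theorem 1 shows that it can instead be blinded in every direction, including $x_1$ and $x_2$. Under the assumptions of Theorem 4, evaluating (3) gives
$$E_I=\min\{\Gamma_3,\log\lambda\},\qquad E_{x_1}=\min\{\Gamma_3,\ \log\lambda,\ R_2,\ R_2+R_3-\log\lambda\}.$$
The secrecy of $x_1$ can thus be improved by widening link 2, although that link is completely exposed and its sensor does not observe $x_1$. The more the estimator learns from sensors 2 and 3, the less sensor 1 must disclose.

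Theorem 1 also covers a moving eavesdropper. In a connected network with injective links and admissible rates, it is enough that the eavesdropper misses one link at each time. The missed link may change arbitrarily, and the sensors need not know it.

Condition (4) is used only in the converse. It lets the measurement noise hide the fine structure of the disturbances. Informally, if two sensors measured a common mode exactly, they would share arbitrarily many fresh digits per step and could use them as a key. Formula (3) does not account for that resource, and we do not claim its optimality without (4).

## VII. Conclusion

For linear systems with all modes unstable and admissible link rates, the unit of protection is a connected component of the sensor network. One secure link in each component is sufficient, without knowledge of the eavesdropper's channel. For injective, separately wiretapped links it is also necessary for $\delta$-blinding at every $\delta$. For these links, under (4), we obtained the optimal volume growth rate of the whole state, and of every subsystem when the links are regular.

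We have not determined the optimal rate without (4), or for general subsystems over irregular links. Nor have we proved that the sufficient condition is necessary for non-injective links or for eavesdroppers that hear mixtures of the links.

## Appendix A. Uncertain Wiretap Channels: Proofs

*Proof of Lemma 1.* Whether given codes shield $U$ depends only on the family of preimage sets of $\mathbf T_C$. There are finitely many such families. For each family and each set shielded against it, choose codes as in Definition 1. Concatenate all of them, with independent messages, into codes of length $n_0$.

For any $\mathbf T_C$, every possible output of these codes is generated by two message tuples whose set of differing links meets every shielded set.

Choose $\beta>0$ with $(1-\beta)C_0(\mathbf T_{B,j})>R_j$ for all $j$. Use $l=\lfloor\beta n/n_0\rfloor$ copies of the concatenated codes, and fill the remaining positions with largest zero-error codes. The rates are at least $R_j$ for large $n$.

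Given $c$, select a pair of tuples as above in each copy. At least $l/2^K$ copies have the same set $W$ of differing links. Choose freely between the two tuples in these copies, and fix messages generating $c$ everywhere else. This gives the required tuples for any $0<\mu<\beta/(2^Kn_0)$. ∎

*Proof of Lemma 2.* Let $\iota(a)$ be the step at which the letter $a$ is deleted. Every letter generating the output chosen at step $i$ has $\iota\le i$.

*(a)* Among the words of $\mathcal W$ whose $\iota$-values are at most those of $a$ in every position, choose $a'$ with the least total. In each position, take the output chosen when the letter of $a'$ was deleted.

A word of $\mathcal W$ generating this output has $\iota$-values at most those of $a'$. By minimality, the values are equal. The number of possible letters in each position is therefore at most $\gamma_j(a'_j(i))\le\gamma_j(a_j(i))$.

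*(b)* For a letter $a$, consider a step $i\le\iota(a)$ that deletes $\gamma_j(a)$ letters. The letters remaining before this step include $a$, and all have $\gamma_j$-value at least $\gamma_j(a)$. By the minimal choice at step $i$, every output of $a$ is generated by at least $\gamma_j(a)$ of these letters.

Use as separate messages all words with
$$\sum_i\log\gamma_j(a(i))\ge\alpha n\Gamma_j(P).$$
Every output of such a word is generated by at least $\prod_i\gamma_j(a(i))\ge2^{\alpha n\Gamma_j(P)}$ codewords. The code also contains all words whose empirical distribution is sufficiently close to $P$. It therefore has at least $2^{\alpha nH(P)}$ words for large $n$.

*(c)* If $\gamma_j\equiv1$, then (a) excludes wiretap codes. Otherwise (b) provides one. ∎

## Appendix B. Proofs from Quantizer Analysis

*Proof of Lemma 3.* We have $B\subseteq\Lambda B_n$. Also, $N\cap B_n=A^n(N\cap B)$ has volume proportional to $2^{nh(N)}$ within $N$.

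For (b), take a maximal separated subset of $N\cap\alpha B_n$. The $\beta$-balls around its points cover that set, so comparing volumes gives the bound.

The set in (a) lies within distance $\beta$ of $N\cap(\alpha+\beta\Lambda)B_n$. Take a maximal 1-separated subset of the latter. The balls of radius $1/2$ in $N$ around its points are disjoint and lie in $N\cap(\alpha+\beta\Lambda+\Lambda)B_n$. There are thus $O(2^{nh(N)})$ points. The balls of radius $\beta+1$ around them cover the set, and each is covered by $O(1)$ balls of any fixed radius.

For (c), apply (a) to the map induced by $A$ on $V/N$, taking the whole quotient as the subspace. ∎

In the next two proofs we use that $\operatorname{dist}(u,N_U)=O(1)$ whenever $\|\pi_ju\|_\infty=O(1)$ for all $j\in U$.

*Proof of Lemma 4.* Let $(q_j)$ be integer vectors witnessing the labels of $u$, and put $U=\{j:q_j\ne0\}$. If $U$ is empty, then $N_{\mathcal K}=\{0\}$ gives $\|u\|\le\kappa_0$, with $\kappa_0$ independent of $\alpha$ and $n$.

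If $U\ne\varnothing$, then $u$ is within bounded distance of $N_{U^c}$. By Lemma 3(a), there are $O(2^{nh(N_{U^c})})$ candidate tuples $(q_j)$ with this $U$. For $q_j\ne0$, the number $\langle\theta_j,q_j\rangle$ is uniform modulo one. A candidate therefore gives all labels zero with probability at most $\prod_{j\in U}2\tau/M_j$. By admissibility, the union bound tends to zero. ∎

*Proof of Lemma 5.* Put $J_0=J\setminus W$ and $G=\prod_{j\in J_0}\mathbb Z_{M_j}$.

*Step 1: Collisions.* By Lemma 3(b), choose a 1-separated set $\mathcal P\subseteq(\eta/2)B_n$ of size at least a positive constant times $2^{nh(V)}$. Let $\omega_j$ be additional independent uniform variables on $[0,1)$. For $u\in\mathcal P$, put
$$q_j(u)=\lfloor\pi_ju\rfloor,\qquad \chi_j(u)=\lfloor M_j\langle\theta_j,q_j(u)\rangle+\omega_j\rfloor\bmod M_j.$$
Then $\chi_j(u)$ is a 1-label of $\pi_ju$.

Suppose $q_j(u)\ne q_j(u')$. Then $Z=M_j\langle\theta_j,q_j(u)-q_j(u')\rangle$ is uniform modulo $M_j$. Given $\theta_j$, the two labels agree with probability $\max\{1-\operatorname{dist}(Z,M_j\mathbb Z),0\}$. Overall, they agree with probability exactly $1/M_j$.

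By Lemma 3(a), the fraction of pairs in $\mathcal P^2$ whose $q_j$ agree for all $j\in U'$ is $O(2^{-ng(U')})$. Let $p(U)$ be the fraction of pairs whose $\chi_j$ agree for all $j\in U$. Then
$$\mathbb E\,p(U)\le\prod_{j\in U}M_j^{-1}+\sum_{\varnothing\ne U'\subseteq U}O\bigl(2^{-ng(U')}\bigr)\prod_{j\in U\setminus U'}M_j^{-1}.$$
Consequently there is $\zeta>0$ such that, for all nonempty $W'\subseteq W$,
$$\sharp G\;\mathbb E\,p(J_0)\le1+O(2^{-2n\zeta}),\qquad \sharp G\;2^{nr(W')}\,\mathbb E\,p(J_0\cup W')=O(2^{-2n\zeta}). \tag{8}$$
Indeed, a nonempty $U'$ contributes $O(2^{n(r(U')-g(U'))})$ to either expression. The remaining term in the second is at most $2^{n(r(W')-\rho(W'))}$.

*Step 2: Good fibers.* For $b\in G$, let $\mathcal P_b$ be the set of $u\in\mathcal P$ with $(\chi_j(u))_{j\in J_0}=b$. Put $\bar p=\sharp\mathcal P/\sharp G$ and
$$D_b=\sum_{\varnothing\ne W'\subseteq W}2^{nr(W')}\,\sharp\{(u,u')\in\mathcal P_b^2:\chi_j(u)=\chi_j(u')\text{ for all }j\in W'\}.$$
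Call $b$ *good* if $\sharp\mathcal P_b\ge\bar p/2$ and $D_b\le2^{-n\zeta}\bar p^2/4$. For good $b$,
$$D_b\le2^{-n\zeta}(\sharp\mathcal P_b)^2. \tag{9}$$

The average over $b$ of $(\sharp\mathcal P_b/\bar p-1)^2$ is $\sharp G\,p(J_0)-1$. The average of $D_b/\bar p^2$ is $\sum_{W'}\sharp G\,2^{nr(W')}p(J_0\cup W')$. By (8) and Markov's inequality, the expected fraction of elements that are not good tends to zero.

Thus, with high probability, more than half of $G$ is good. Fix such $\theta$ and $\omega$.

*Step 3: Good fibers meet all lists.* Write $\chi_W=(\chi_j)_{j\in W}$, and let $\psi(L)$ be the coordinatewise image of $L$. Fix a good $b$, a list $L$ and a shift $z\in\prod_{j\in W}\mathbb Z_{M_j}$. We show that
$$\Pr_\psi\bigl[\chi_W(\mathcal P_b)\cap(z+\psi(L))=\varnothing\bigr]\le\exp(-2^{n\zeta'}) \tag{10}$$
for some $\zeta'>0$ and all large $n$, uniformly in $b$, $L$ and $z$.

Suppose $L$ has form (ii). By (9) and Cauchy–Schwarz, $\sharp\chi_W(\mathcal P_b)\ge2^{n(r(W)+\zeta)}$. The images of the tuples in $L$ are independent and uniform in a set of size at most $2^{n\rho(W)+K}$. The probability in (10) is therefore at most $\exp(-2^{n\zeta-K})$.

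For form (i), we use Janson's inequality [17] in the following form. Let a random set contain the elements of a finite ground set independently. Let $(Q_u)$ be a finite indexed family of nonempty subsets, and let $I_u$ indicate that $Q_u$ is contained in the random set. Then
$$\Pr\Bigl[\sum_uI_u=0\Bigr]\le\exp\Bigl(-\frac{(\sum_u\mathbb EI_u)^2}{2\Delta}\Bigr),\qquad \Delta=\sum_{Q_u\cap Q_{u'}\ne\varnothing}\mathbb E\,I_uI_{u'}.$$
The last sum is over ordered pairs and includes $u=u'$.

Let $\ell_j=\sharp L_j$. Extend the values $z_j+\psi_j(i)$, $i\in L_j$, to an infinite i.i.d. uniform sequence. Keep an initial segment whose length is an independent Poisson variable of mean $\ell_j/2$. Except with probability $e^{-\ell_j/6}$, the kept values lie in $z_j+\psi_j(L_j)$. Each element of $\mathbb Z_{M_j}$ is kept independently, with probability
$$p_j=1-e^{-\ell_j/(2M_j)}\ge2^{-nr_j}/8.$$

Apply Janson's inequality on the disjoint union of the $\mathbb Z_{M_j}$, $j\in W$, with $Q_u=\{\chi_j(u):j\in W\}$ for $u\in\mathcal P_b$. With $p_*=\prod_{j\in W}p_j$, we have
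$$\sum_u\mathbb EI_u=p_*\,\sharp\mathcal P_b,\qquad \Delta\le8^Kp_*^2D_b.$$
By (9), the probability in (10) is at most
$$\exp\bigl(-2^{n\zeta}/(2\cdot8^K)\bigr)+\sum_{j\in W}e^{-\ell_j/6}.$$
Each $\ell_j$ is exponentially large, so (10) follows.

There are $2^{O(n)}$ triples $(b,L,z)$. With high probability, all the intersections in (10) are therefore nonempty.

*Step 4: All targets.* Let $m$ and $L$ be given. Since more than half of $G$ is good, we can write $(m_j)_{j\in J_0}=b+b'$ with both summands good. Choose any $u'\in\mathcal P_{b'}$. By Step 3, there is $u\in\mathcal P_b$ with
$$\chi_W(u)\in(m_j)_{j\in W}-\chi_W(u')+\psi(L).$$
Then $u+u'\in\eta B_n$, and the sums $\chi_j(u)+\chi_j(u')$ are the required 2-labels. ∎

*Proof of Lemma 6.* We use Frank's separation theorem [18]: if $p$ is supermodular, $q$ is submodular, both vanish at $\varnothing$, and $p\le q$, then some vector $r$ satisfies $p(U)\le r(U)\le q(U)$ for all $U$. Other standard facts about submodular functions are in [19].

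*A non-strict version.* Let $R$ be admissible and $0\le\Gamma\le R$. For each partition $S,T,U$ of $\mathcal K$,
$$h(N_U)\le g(S)+h(N_{U\cup S})\le g(S)+R(T). \tag{11}$$
The expression minimized in (3) equals $\Gamma(S)+R(T)+g(S\cup\{0\})-h(N_U)$. Hence $\Phi:=\Phi_F(R,\Gamma)$ satisfies $0\le\Phi\le g(\{0\})$. Define
$$g'(S)=\min\{g(S),\ g(S\cup\{0\})-\Phi\},\qquad q(X)=\min_{S\subseteq X}\bigl[g'(S)+(R-\Gamma)(X\setminus S)\bigr].$$
Both functions are nondecreasing and vanish at $\varnothing$. They are submodular, because partial minimization and convolution with a modular function preserve submodularity.

The function $p(X)=h(N_{X^c})-\Gamma(X)$ is supermodular. By (11) and the definition of $\Phi$, we have $p\le q$. Take a vector from Frank's theorem and replace its negative entries by zero. Since $q$ is nondecreasing, both bounds persist. We obtain $r^*$ with $0\le r^*\le R-\Gamma$ and
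$$h(N_{X^c})-\Gamma(X)\le r^*(X)\le\min\{g(X),\ g(X\cup\{0\})-\Phi\}\qquad(X\subseteq\mathcal K). \tag{12}$$

*(a)* Apply (12) with $\Gamma=0$, $F=I$, and an admissible vector slightly smaller than $R$. This gives $b^1$ with $0\le b_j^1<R_j$ and
$$h(N_{X^c})\le b^1(X)\le g(X). \tag{13}$$

For each ordering of $\mathcal K$, the successive increments of $g$ form a nonnegative vector satisfying (13). Let $b^2$ be the average of these vectors over all orderings. An ordering that begins with $j$ shows $b_j^2>0$. An ordering that begins with $X^c$ shows $b^2(X)<g(X)$ unless $X$ is decoupled.

For small $\alpha>0$, the vector $b=(1-\alpha)b^1+\alpha b^2$ satisfies $0<b_j<R_j$ and (13). Its upper bound in (13) is strict on all sets that are not decoupled.

Put $\rho_j=b_j+\beta$ with $\beta>0$. Then $\rho$ is admissible. For small $\beta$, we still have $\rho_j<R_j$, and $\rho(X)<g(X)$ on sets that are not decoupled. A nonempty decoupled set $X$ meets $W$. After decreasing $\beta$ if necessary, it therefore satisfies
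$$r(X)\le g(X)+K\beta-\min\{s,\min_jb_j\}<g(X).$$

*(b)* Take $\rho^\circ$ and $r^\circ$ from (a), with $W=\{j:\Gamma_j>0\}$ and $s=\min_{j\in W}\Gamma_j$. Take $r^*$ from (12). Choose $\alpha\in(0,1)$ with $(1-\alpha)\Phi>E$, and put
$$\rho=(1-\alpha)(r^*+\Gamma)+\alpha\rho^\circ.$$
This vector is admissible, and $0<\rho_j<R_j$. By convexity of the positive part, $r_j\le(1-\alpha)r_j^*+\alpha r_j^\circ$ for $j\in\mathcal K$. Hence $r(X)<g(X)$ for nonempty $X\subseteq\mathcal K$. For every $X\subseteq\mathcal K$, we also have
$$r(X)\le g(X\cup\{0\})-(1-\alpha)\Phi<g(X\cup\{0\})-E.$$
Together these inequalities give (6). ∎
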